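# FedClimb: Round-Optimal Federated Learning for Black-box Discrete Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated black-box prompt learning, clients tune a shared discrete prompt by querying a cloud-based Large Language Model (LLM). FedOne saves queries by activating one client per round, and pays for this in rounds. We ask how many rounds are unavoidable, and how many can be bought back with more local queries. The goal is a prompt of $n$ tokens, from a vocabulary of size $N$, that no single-token edit improves by more than $\epsilon$. Suppose that $K_*$ clients are active per round and each makes $Q\ge nN$ queries, and let $\kappa=\log(K_*Q)/\log(nN)$. For sufficiently large prompt spaces, we prove that the minimax number of rounds is

$$\Theta\left(1+\frac1{\kappa\epsilon}+\frac{\log(nN)}{K_*\epsilon^2}\Big(1+\frac1{\kappa^2\epsilon}\Big)\right).$$

With one client per round, every polynomial query budget therefore needs $\Theta(\log(nN)/\epsilon^3)$ rounds. Larger budgets help only through the square of their logarithm. Our matching protocol, FedClimb, needs far fewer clients than activations: at $Q=nN$ it recruits $O(\log(nN)\log^3(1/\epsilon)/\epsilon^2)$ clients, which is optimal up to the factor $\log^3(1/\epsilon)$.

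## 1. Introduction

An LLM served through an API exposes neither weights nor gradients. Black-box Discrete Prompt Learning (BDPL) adapts such a model by searching over token sequences, using only the losses that the service returns (Diao et al., 2023). Federated Learning (FL) lets clients with different private data conduct this search together (McMahan et al., 2017; Lin et al., 2023).

Wang et al. (2025) pointed out that the queries are a major cost of this arrangement. They proposed FedOne, which activates a single client per round, and noted that this slows convergence. The usual remedy for slow convergence in FL is more local work, which here means more LLM queries.

This leaves two questions. First, what is the exchange rate between local queries and rounds, over all protocols? Second, when the population is large, every round of FedOne recruits a new client. Does a protocol with many rounds really need many clients?

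We answer both for arbitrary bounded losses, with $D=nN$. Our contributions are as follows.

- We determine the round complexity up to universal constants, jointly in the accuracy, the number of active clients and the query budget. The lower bound covers all adaptive protocols, including those that recall earlier clients.
- We introduce FedClimb, which attains this bound. It also uses the optimal $\Theta(\log D/\epsilon^2)$ clients at a quasi-polynomial budget, and at most $O(\log^3(1/\epsilon))$ times more at $Q=D$.
- We show that, at polynomial budgets, the speedup in $K_*$ is linear up to $K_*\asymp\log D/\epsilon^2$. We also show that forbidding recall raises the number of clients needed to $\Theta(\log D/\epsilon^3)$.

## 2. Method

### 2.1. Federated Black-box Prompt Learning Framework

A prompt is a point $x\in\mathcal X=[N]^n$, where $n,N\ge2$. Let $B_r(x)$ be the set of prompts that differ from $x$ in at most $r$ positions. Since $|B_1(x)|=1+n(N-1)\le D$, we have $|B_r(x)|\le D^r$.

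A client is identified with its local loss $\ell:\mathcal X\to[0,1]$, drawn from an unknown distribution $P$. The global loss is $L(x)=\mathbb E_{\ell\sim P}\,\ell(x)$. For a finite federation, $P$ picks a client in proportion to its share of the data. A *query* evaluates one client's loss at one prompt.

**Accuracy.** Define

$$\operatorname{gap}_r(x)=L(x)-\min_{y\in B_r(x)}L(y),\qquad \operatorname{gap}=\operatorname{gap}_1 .$$

Wang et al. measure accuracy by the gradient norm in the Gumbel-Softmax parameter $\alpha$. That criterion admits no lower bound over all protocols, because replacing $\alpha$ by $c\alpha$ preserves the prompt distribution and divides the gradient by $c$. We therefore measure the gap of the deployed prompt, which may be sampled from a learned distribution.

**Protocols.** In each of $S$ rounds the server activates at most $K_*$ clients. Each is either *recruited*, as an independent draw from $P$, or *recalled* from an earlier round. An active client receives the whole history, makes at most $Q$ adaptive queries to its own loss, and reports the results. Clients do not communicate within a round, and queries are the only source of information about $P$. The server finally outputs a prompt $\hat x$.

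A protocol is *$\epsilon$-accurate* if $\mathbb E\operatorname{gap}(\hat x)\le\epsilon$ for every $P$. Let $S_\epsilon(K_*,Q)$ be the least number of rounds of such a protocol. FedOne, with $E$ full-batch local steps and $I$ sampled prompts per step, is a protocol with $K_*=1$ and $Q=EI$.

### 2.2. Search on the Clients

FedClimb takes an integer radius $1\le r\le1/\epsilon$ with $D^r\le Q$. It has three components.

**Looking ahead.** Each step moves to the apparently best prompt in $B_r(x)$. An error of order $r\epsilon$ per step is tolerable, and about $1/(r\epsilon)$ steps suffice.

**Auditing.** All steps use the same panel of clients, so the search can overfit that panel. A random half of the panel's decisions are therefore repeated by a second panel. Members of the first panel gain weight when they prefer the second panel's answer. The second panel is audited by a third, and so on.

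**Finishing.** Looking ahead gives $\operatorname{gap}_r=O(r\epsilon)$. One draw from a Gibbs distribution on a ball of random radius converts this into $\operatorname{gap}_1=O(\epsilon)$.

### 2.3. Algorithm

Set $J=\lceil\log_2(4/(r\epsilon))\rceil$ and $T=2^J$. For $0\le j\le J$, set

$$\lambda_j=\frac{r\epsilon}{64}\max\Big\{2^{-j/4},\frac1{J+1}\Big\},\qquad m_j=\Big\lceil\frac{4r\log D}{\lambda_j^2}\Big\rceil .$$

Panel $j$ consists of $m_j$ independently recruited clients $\ell_{j,s}$, with initial weights $w_{j,s}=1$. Also set $m=\lceil64\log D/\epsilon^2\rceil$ and $\beta=\sqrt{2m\log D}$. Groups of clients are always activated $K_*$ at a time.

> **Algorithm 1: FedClimb**
>
> **Server executes:**
> 1. Fix any $x_0$. For $t=0,\dots,T-1$, set $x_{t+1}\gets\mathrm{Select}_0(B_r(x_t))$.
> 2. Draw $t\in\{0,\dots,T-1\}$ and $u\in\{0,\dots,r-1\}$ uniformly and independently.
> 3. Have $m$ new clients evaluate $B_u(x_t)$. Let $\hat L$ be their average loss.
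> 4. Output $y\in B_u(x_t)$ with probability proportional to $e^{-\beta\hat L(y)}$.
>
> **function $\mathrm{Select}_j(C)$:**
> 1. Have panel $j$ evaluate every prompt in $C$, and store the values.
> 2. Let $y$ minimize $\sum_sw_{j,s}\ell_{j,s}(\cdot)$ over $C$, breaking ties in a fixed order. Record $(C,y)$.
> 3. If $j<J$ and this is an even-numbered call to $\mathrm{Select}_j$, perform an audit:
>    - choose one of this level's last two records, $(C^\circ,y^\circ)$, by a fair coin;
>    - set $y'\gets\mathrm{Select}_{j+1}(C^\circ)$;
>    - set $w_{j,s}\gets w_{j,s}\big(1+\lambda_j[\ell_{j,s}(y^\circ)-\ell_{j,s}(y')]\big)$ for all $s$.
> 4. Return $y$.

## 3. Convergence Analysis

### 3.1. Assumptions

Logarithms are natural unless marked. Write

$$\kappa=\max\Big\{1,\frac{\log(K_*Q)}{\log D}\Big\},\qquad \mathcal R(v,K_*)=1+\frac1{v\epsilon}+\frac{\log D}{K_*\epsilon^2}\Big(1+\frac1{v^2\epsilon}\Big).$$

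**Assumption 3.1 (Large Edit Neighborhood).** $\epsilon\le10^{-3}$ and $D\ge\epsilon^{-2}$.

This assumption is in force throughout. It makes powers of $1/\epsilon$ polynomial in $D$.

**Assumption 3.2 (Prompt Length).** $n\ge\min\{162\kappa,\ 1/(5\epsilon)\}$.

This is used only for the lower bound on rounds. When $n\ge1/(5\epsilon)$, it holds for all $K_*$ and $Q$. Some such condition is necessary, because short prompts can be enumerated; see Theorem 3.5(b).

### 3.2. The Round Complexity of Federated BDPL

**Theorem 3.3 (Convergence of FedClimb).** *Let $1\le r\le1/\epsilon$ be an integer and let $Q\ge D^r$. Then FedClimb is $\epsilon$-accurate and takes $O(\mathcal R(r,K_*))$ rounds. The number of clients it recruits is*

$$O\left(\frac{\log D}{\epsilon^2}\Big(1+\frac{\log^3(1/\epsilon)}r\Big)\right).$$

**Theorem 3.4 (Lower Bounds).** *The following hold for every $\epsilon$-accurate protocol, even if all losses take values in $\{0,1\}$.*

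*(a) In the worst case it recruits more than $\log D/(800\epsilon^2)$ clients, whatever $K_*$ and $Q$ are.*

*(b) Under Assumption 3.2, it takes $\Omega(\mathcal R(\kappa,K_*))$ rounds.*

**Theorem 3.5 (Round Complexity).** *For every $K_*\ge1$, with universal constants:*

*(a) If $Q\ge D$ and Assumption 3.2 holds, then $S_\epsilon(K_*,Q)=\Theta(\mathcal R(\kappa,K_*))$.*

*(b) If $Q\ge N^n$, then $S_\epsilon(K_*,Q)=\Theta\big(1+\log D/(K_*\epsilon^2)\big)$ for every $n\ge2$.*

The three theorems are proved in Appendices A, B and C respectively.

**Corollary 3.6 (The Impact of $Q$).** *Let $K_*=1$, $Q=D^\kappa\ge D$ and $n\ge1/(5\epsilon)$. The optimal number of rounds is $\Theta(\log D/(\kappa^2\epsilon^3))$ for $\kappa\le\epsilon^{-1/2}$, and $\Theta(\log D/\epsilon^2)$ for larger $\kappa$.*

In the next two corollaries $d\ge1$ is fixed, $n\ge162d$, and constants may depend on $d$.

**Corollary 3.7 (The Impact of $K_*$).** *If $Q\ge D$ and $K_*Q\le D^d$, then*

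$$S_\epsilon(K_*,Q)=\Theta\Big(\frac1\epsilon+\frac{\log D}{K_*\epsilon^3}\Big).$$

**Corollary 3.8 (The Impact of Recall).** *Let $D\le Q\le D^d$. Without recall, $\Theta(\log D/\epsilon^3)$ clients are necessary and sufficient. With recall, $O(\log D\,\log^3(1/\epsilon)/\epsilon^2)$ suffice. If the budget is raised to $D^{\lceil\log^3(1/\epsilon)\rceil}$, the optimal number with recall is $\Theta(\log D/\epsilon^2)$.*

**Remark 3.9.** By Corollary 3.7, one client per round minimizes the number of activations up to a constant, which supports the choice made in FedOne. However, so does every $K_*\le\log D/\epsilon^2$, with a factor of order $K_*$ fewer rounds. The sublinear speedup described by Wang et al. comes from an upper bound for one algorithm under their criterion. For the single-edit gap, it is not an inherent limit.

## 4. A Toy Example on the Intuition of the Rate

This section is informal, and we report no experiments.

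Picture a chain of combination locks, each with $b$ dials. Every correct dial lowers the global loss by about $\epsilon$. A lock gives no signal until the previous one is open. Since the loss lies in $[0,1]$, there is room for about $1/(b\epsilon)$ locks.

If $b$ is a large multiple of $\kappa$, the protocol cannot try all combinations and must estimate the dials statistically. A bounded client loss can carry independent noise of size about $b^{-1/2}$ on each dial. Opening one lock then takes about $\log D/(b\epsilon^2)$ activations, and at least one round.

Multiplying by the number of locks gives $\log D/(\kappa^2\epsilon^3)$ activations and $1/(\kappa\epsilon)$ rounds. One factor of $\kappa$ comes from having fewer locks. The other comes from having less noise per dial.

## 5. Related Works

### 5.1. Local Search

Greiner (1996) analyzed hill climbing to an approximate local optimum of an expected objective, with new samples at each step. With one client per round, this approach takes $\tilde O(\log D/\epsilon^3)$ rounds. Theorem 3.4 shows that this exponent is optimal at polynomial budgets. Song et al. (2022) give a related $\tilde O(nN/\epsilon^3)$ sample bound for potential games with bandit feedback.

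Brânzei and Li (2022) and Brânzei et al. (2026) study exact local search in few rounds with noiseless queries. The latter also advance several descent steps per round. Badkobeh et al. (2014) study the limits of parallel speedup on the OneMax and LeadingOnes functions, and our hard instance combines features of both. To our knowledge, the joint dependence on sampling noise, rounds and queries had not been determined.

### 5.2. Federated Learning

Woodworth et al. (2021) and Patel et al. (2022) study optimal round complexity for smooth convex and non-convex objectives with gradient oracles. Revealing a hard instance one stage at a time is a standard technique, going back at least to Nemirovski (1994). Our construction adds noise that keeps each stage hidden however a client spends its queries.

### 5.3. Adaptive Data Analysis

Recalling a panel is a form of adaptive data reuse (Dwork et al., 2015). Bassily et al. (2016) answer adaptive minimization queries with the exponential mechanism. Gribelyuk et al. (2026) answer $k$ adaptive statistical queries to accuracy $\epsilon$ with $\tilde O(\sqrt k/\epsilon+1/\epsilon^2)$ samples. The table shows what these tools give for our problem, where hill climbing asks $O(1/\epsilon)$ minimization queries or $O(D/\epsilon)$ statistical queries.

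| Approach | Queries per activation | Clients |
|---|---|---|
| Empirical risk minimization | $N^n$ | $O(n\log N/\epsilon^2)$ |
| Fresh samples (Greiner) | $D$ | $\tilde O(\log D/\epsilon^3)$ |
| Via Bassily et al. | $D$ | $\tilde O(\log D/\epsilon^{5/2})$ |
| Via Gribelyuk et al. | $D$ | $\tilde O(\sqrt D/\epsilon^{3/2}+1/\epsilon^2)$ |
| FedClimb | $D$ | $O(\log D\,\log^3(1/\epsilon)/\epsilon^2)$ |
| FedClimb | $D^{\lceil\log^3(1/\epsilon)\rceil}$ | $O(\log D/\epsilon^2)$ |
| Lower bound | unlimited | $\Omega(\log D/\epsilon^2)$ |

The idea of a hierarchy of reweighted samples, with corrections becoming rarer toward the top, appears in Gribelyuk et al. Our version compares selected prompts and controls only average regret. As a result, its errors add across levels and depend only logarithmically on the number of candidates.

The weight update is a multiplicative form of the preference perceptron (Shivaswamy and Joachims, 2012; see also Bärmann et al., 2017). Its analysis uses the transcript-counting argument of Dwork et al. The finishing step uses the exponential mechanism (McSherry and Talwar, 2007), whose stability is well known.

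## 6. Discussions and Future Works

**Remaining regimes.** For $Q<D$, Theorem 3.4 applies, but we do not claim that it is tight. For prompts shorter than $1/(5\epsilon)$, we leave open the range where $\kappa>n/162$ and $Q<N^n$. We also do not know whether the factor $\log^3(1/\epsilon)$ in the number of clients can be removed at polynomial budgets.

**Heterogeneous clients.** Our bounds are worst-case over bounded losses, and the constants are not optimized. The upper bound needs no gradient-diversity condition, and we do not claim that the hard instance satisfies one. Similar clients, or the structure of real LLM losses, may permit fewer rounds.

## 7. Conclusion

We determined how local LLM queries trade against rounds in federated black-box prompt learning. With one client per round, a budget of $D^\kappa$ queries saves a factor of order $\kappa^2$, until the statistical limit $\log D/\epsilon^2$ is reached. At polynomial budgets, activating more clients reduces the rounds linearly over a wide range, and recalling clients brings their number close to that limit.

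## Appendix A. Convergence Analysis

### A.1. Notations

The *regret* of an answer $y\in C$ is $L(y)-\min_CL$. The function $\mathrm{Select}_j$ is called exactly $2^{J-j}$ times. Let $R_j$ be the expected average regret of these calls.

Let $\hat L$ be the average of $k$ independent clients and let $C$ be fixed. Hoeffding's lemma gives the standard maximal inequality

$$\mathbb E\max_{y\in C}\big(L(y)-\hat L(y)\big)\le\sqrt{\frac{\log|C|}{2k}}.\tag{1}$$

Since $\hat L$ is unbiased at a minimizer of $L$ on $C$, the right side also bounds the expected regret of a minimizer of $\hat L$.

### A.2. Lemmas

The first lemma shows that each panel is nearly as good as its auditor.

**Lemma A.1 (One Level of Auditing).** *For $j<J$, we have $R_j\le R_{j+1}+2\lambda_j$.*

*Proof.* Write $\lambda=\lambda_j$, and let $c=2^{J-j-1}$ be the number of audits of panel $j$. Since $T<8/(r\epsilon)$, we have $c\lambda\le1/16$. Let $y_a$ and $y'_a$ be the answers of panels $j$ and $j+1$ in audit $a$, and put

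$$\Delta=\sum_{a=1}^c\big(L(y_a)-L(y_a')\big),\qquad W(\ell)=\prod_{a=1}^c\big(1+\lambda[\ell(y_a)-\ell(y_a')]\big).$$

Each audit coin is independent of the two records it chooses between. The expected average regret of the $y_a$ is therefore $R_j$. That of the $y_a'$ is $R_{j+1}$, and both are measured on the same sets. Hence $\mathbb E\Delta=c(R_j-R_{j+1})$.

The two records of a pair are computed with the same weights. Thus $y_a$ minimizes the weighted loss under the weights in force just before update $a$, so that update cannot increase the total weight. It follows that

$$\sum_{s=1}^{m_j}\big(1-W(\ell_{j,s})\big)\ge0.\tag{2}$$

Now condition on all coins and on all other panels. Panel $j$ affects the rest of the run only through its $2c$ answers, each chosen from at most $D^r$ prompts. There are therefore at most $D^{2cr}$ answer sequences $\sigma$. Forcing the answers to be $\sigma$ determines a number $\Delta_\sigma$ and a function $W_\sigma$, neither of which depends on panel $j$.

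We have $0<W_\sigma\le e^{c\lambda}<2$. On $(0,2]$,

$$e^{(1-w)/2}\le1-\tfrac12\log w .$$

Indeed, the right side minus the left vanishes at $w=1$ and has derivative $(we^{(1-w)/2}-1)/(2w)$. The function $we^{(1-w)/2}$ increases on $(0,2]$ and equals $1$ at $w=1$.

Using also $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we obtain

$$\mathbb E_{\ell\sim P}\,e^{(1-W_\sigma(\ell))/2}\le1-\tfrac12(\lambda\Delta_\sigma-c\lambda^2)\le e^{-(\lambda\Delta_\sigma-c\lambda^2)/2}.$$

The members of panel $j$ are independent, so for each fixed $\sigma$,

$$\mathbb E\exp\Big(\frac{m_j}2(\lambda\Delta_\sigma-c\lambda^2)+\frac12\sum_s\big(1-W_\sigma(\ell_{j,s})\big)\Big)\le1 .$$

Sum over $\sigma$, keep only the realized sequence, and apply (2). This gives

$$\mathbb E\exp\Big(\frac{m_j}2(\lambda\Delta-c\lambda^2)\Big)\le D^{2cr}.$$

By Jensen's inequality, $\mathbb E\Delta/c\le\lambda+4r\log D/(m_j\lambda)\le2\lambda$. ∎

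The second lemma controls the finishing step. Its error term does not grow with $r$, although the ball does.

**Lemma A.2 (Gibbs Finishing).** *Fix $x$, and let $\hat L$ be the average of $m$ independent clients. Let $\beta=\sqrt{2m\log D}$ and $Z_u=\sum_{y\in B_u(x)}e^{-\beta\hat L(y)}$. Draw $y_u$ from the distribution $\pi_u=e^{-\beta\hat L}/Z_u$ on $B_u(x)$. Then*

$$\mathbb E\operatorname{gap}(y_u)\le\frac\beta m+\frac{\log D+\mathbb E\log(Z_{u+1}/Z_u)}\beta,\tag{3}$$

$$\frac1r\sum_{u=0}^{r-1}\mathbb E\operatorname{gap}(y_u)\le\frac{\operatorname{gap}_r(x)}r+4\sqrt{\frac{\log D}m}.\tag{4}$$

*Proof.* For each $y$, fix a minimizer $\nu(y)$ of $L$ on $B_1(y)$. The map $\nu$ does not depend on the sample, is at most $D$-to-one, and sends $B_u(x)$ into $B_{u+1}(x)$. By Jensen's inequality,

$$\beta\,\mathbb E_{y\sim\pi_u}\big[\hat L(y)-\hat L(\nu(y))\big]\le\log\frac{\sum_{y\in B_u(x)}e^{-\beta\hat L(\nu(y))}}{Z_u}\le\log\frac{DZ_{u+1}}{Z_u}.\tag{5}$$

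Let $g(y)=\ell_1(y)-\ell_1(\nu(y))$, where $\ell_1$ is the first client. Let $\pi'_u$ be the Gibbs distribution obtained by replacing $\ell_1$ with an independent copy $\ell'$. By symmetry, the left side of (5) has expectation $\beta\,\mathbb E\,\mathbb E_{\pi_u}g$. Since $\pi'_u$ is independent of $\ell_1$ and has the same law as $\pi_u$, we have $\mathbb E\operatorname{gap}(y_u)=\mathbb E\,\mathbb E_{\pi_u'}g$.

Interpolate between the two by $\pi^{(v)}\propto\pi_ue^{-v\beta(\ell'-\ell_1)/m}$ for $v\in[0,1]$. Both $g$ and $\ell'-\ell_1$ take values in $[-1,1]$, so

$$\Big|\frac d{dv}\mathbb E_{\pi^{(v)}}g\Big|=\frac\beta m\big|\operatorname{Cov}_{\pi^{(v)}}(g,\ell'-\ell_1)\big|\le\frac\beta m .$$

Together with (5), this proves (3).

When (3) is averaged over $u$, the logarithms telescope. Moreover,

$$\log(Z_r/Z_0)\le r\log D+\beta\Big(\hat L(x)-\min_{B_r(x)}\hat L\Big).$$

By (1), the last bracket has expectation at most $\operatorname{gap}_r(x)+\sqrt{r\log D/(2m)}$. The left side of (4) is therefore at most

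$$\frac{\operatorname{gap}_r(x)}r+\frac\beta m+\frac{2\log D}\beta+\sqrt{\frac{\log D}{2rm}} .$$

Substituting $\beta$ and using $2\sqrt2+1/\sqrt2<4$ gives (4). ∎

### A.3. Proof of Theorem 3.3

**Accuracy.** Panel $J$ is called once, on a set independent of that panel. By (1), $R_J\le\sqrt{r\log D/(2m_J)}\le\lambda_J$. Lemma A.1 and $\sum_{j\ge0}2^{-j/4}<7$ give

$$R_0\le2\sum_{j=0}^J\lambda_j\le\frac{r\epsilon}{32}(7+1)=\frac{r\epsilon}4 .$$

The quantity $\operatorname{gap}_r(x_t)$ equals $L(x_t)-L(x_{t+1})$ plus the regret of step $t$. Summing over $t$,

$$\frac1T\sum_{t<T}\mathbb E\operatorname{gap}_r(x_t)\le\frac1T+R_0\le\frac{r\epsilon}2 .$$

The finishing clients are new, so (4) applies conditionally on the chosen $x_t$. It gives $\mathbb E\operatorname{gap}(\hat x)\le\epsilon/2+\epsilon/2$.

**Cost.** Each activation makes at most $D^r$ queries, and

$$m_j=O\Big(\frac{\log D}{r\epsilon^2}\min\{2^{j/2},(J+1)^2\}\Big).$$

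The first term of the minimum bounds the number of rounds by

$$\sum_{j=0}^J2^{J-j}\Big\lceil\frac{m_j}{K_*}\Big\rceil+\Big\lceil\frac m{K_*}\Big\rceil=O\Big(T+\frac{T\log D}{K_*r\epsilon^2}+\frac{\log D}{K_*\epsilon^2}\Big)=O(\mathcal R(r,K_*)).$$

The second term, together with $J=O(\log(1/\epsilon))$, gives the stated bound on the number $m+\sum_jm_j$ of clients. ∎

## Appendix B. Lower Bounds

### B.1. The Hard Federation

Put $\delta=10\epsilon$. Let $b,H\ge1$ be integers with $2b\le n$ and $bH\delta\le1$.

**Symbols.** Choose $2b$ disjoint groups of $w=\lfloor n/(2b)\rfloor$ positions. Put $p=\lfloor\log_2(w+1)\rfloor$ and $A=\max\{N,2^p\}$. Each group encodes a symbol from an alphabet of size $A$, as follows.

- If $A=N$, the symbol is the first token of the group.
- Otherwise, label $2^p-1$ of its positions by the nonzero vectors of $\mathbb F_2^p$. The symbol is the sum of the labels of the positions holding an odd token. This is the syndrome of a Hamming code.

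In both cases, one edit can change any one symbol to any other value. Since $2^p>n/(4b)$ and $b\le1/\delta\le\sqrt D/10$, we have $A^2\ge N2^p\ge\sqrt D$. Thus

$$D^{1/4}\le A\le D.\tag{6}$$

Arrange the symbols in two *registers* of $b$ symbols each. For an integer $h$, write $z^h(x)\in[A]^b$ for the content of register $h\bmod2$.

**Keys.** Draw $\theta_1,\dots,\theta_H$ independently and uniformly from $[A]^b$. For $1\le e\le H$, define

$$h_e(x)=1+\max\big(\{0\}\cup\{1\le g<e:\ z^g(x)=\theta_g\}\big).$$

The *level* of $x$ is $h=h_H(x)$. Its *score* is

$$s(x)=b(h-1)+\#\{i:\ z_i^h(x)=\theta_{h,i}\}\in[0,bH].$$

Consecutive keys use alternate registers, so the chain can be much longer than the prompt.

**Clients.** Each client has hidden variables

$$Y_{h,i,a}=\xi_{h,i,a}+\delta\sqrt b\,\mathbf 1\{a=\theta_{h,i}\},\qquad h\in[H],\ i\in[b],\ a\in[A].$$

All the $\xi$ are standard normal, and independent across indices and clients. Write $Y_h$ for the array $(Y_{h,i,a})_{i,a}$. The client's loss is

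$$\ell(x)=\mathbf 1\Big\{\delta b(h-1)+b^{-1/2}\sum_{i=1}^bY_{h,i,z_i^h(x)}\le0\Big\},\qquad h=h_H(x).\tag{7}$$

Given the keys, this defines a finitely supported distribution $P$ on losses. Its global loss is $L(x)=\Phi(-\delta s(x))$, where $\Phi$ is the standard normal distribution function.

### B.2. Lemmas

The first lemma shows that a small gap requires the last key.

**Lemma B.1 (No Spurious Optima).** *If $z^H(x)\ne\theta_H$, then $\operatorname{gap}(x)\ge2.4\epsilon$.*

*Proof.* Let $h$ be the level of $x$. Then $z^h(x)\ne\theta_h$, by maximality if $h<H$ and by hypothesis if $h=H$. In particular, $s(x)\le bh-1$.

Correct one wrong symbol of that register with one edit. The other register is unchanged, so the level does not fall. If the level stays at $h$, the score rises by one. If the level rises, the new score is at least $bh\ge s(x)+1$.

The normal density exceeds $0.24$ on $[-1,0]$, so $L$ falls by at least $0.24\delta$. ∎

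Consequently, an $\epsilon$-accurate protocol must output a prompt with $z^H(\hat x)=\theta_H$ with probability greater than $1/2$, averaged over the keys. The next lemma bounds the chance of guessing a key.

**Lemma B.2 (Guessing a Key).** *Consider a guess of $\theta_h$ computed from independent randomness and the arrays $Y_h$ of $k\le\log A/(2b\delta^2)$ clients. It is correct with probability at most $A^{-b/4}$.*

*Proof.* Let $\Lambda_\vartheta$ be the likelihood ratio of the $k$ arrays under $\theta_h=\vartheta$, relative to pure noise. The key shifts $kb$ coordinates by $\delta\sqrt b$ each. Under pure noise, therefore, $\mathbb E_0\Lambda_\vartheta^2=e^{kb^2\delta^2}$. The success probability is at most

$$A^{-b}\,\mathbb E_0\max_\vartheta\Lambda_\vartheta\le A^{-b}\Big(\sum_\vartheta\mathbb E_0\Lambda_\vartheta^2\Big)^{1/2}=\Big(\frac{e^{kb\delta^2}}A\Big)^{b/2}\le A^{-b/4}.\qquad∎$$

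### B.3. Proof of Theorem 3.4

**Part (a).** Take $b=H=1$. Each client's entire loss is then a fixed function of its array $Y_1$. By (6), $\log D/(800\epsilon^2)\le\log A/(2\delta^2)$. By Lemma B.2, a protocol with at most this many clients finds the key with probability at most $A^{-1/4}\le D^{-1/16}$. This is less than $1/2$, since $D\ge10^6$.

**Part (b).** Part (a) gives $S=\Omega(1+\log D/(K_*\epsilon^2))$. If $\kappa\epsilon>1/810$, this is already $\Omega(\mathcal R(\kappa,K_*))$.

Assume therefore that $\kappa\epsilon\le1/810$. Assumption 3.2 then gives $n\ge162\kappa$. Set

$$b=\lceil80\kappa\rceil,\qquad H=\Big\lfloor\frac1{b\delta}\Big\rfloor,\qquad k=\Big\lfloor\frac{\log A}{2b\delta^2}\Big\rfloor,\qquad S_0=\max\Big\{1,\Big\lfloor\frac k{K_*}\Big\rfloor\Big\}.$$

Since $b\le81\kappa$, we have $2b\le n$ and $b\delta\le1$. Hence $H\ge1$, and $k\ge1$ because $\delta\le0.01$. By (6),

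$$HS_0=\Omega\Big(\frac1{\kappa\epsilon}+\frac{\log D}{K_*\kappa^2\epsilon^3}\Big).$$

It suffices to show that no protocol with $S<HS_0$ rounds is $\epsilon$-accurate. Append to such a protocol one round in which its output is queried. Divide the rounds into at most $H$ consecutive *epochs* of $S_0$ rounds, the last possibly shorter.

*A truncated run.* Consider a second run with the same randomness, in which queries in epoch $e$ are answered by (7) with $h_e$ in place of $h_H$. Call a query $x$ in epoch $e$ *lucky* if $z^g(x)=\theta_g$ for some $g\ge e$.

A query that is not lucky has $h_e(x)=h_H(x)$. So if the truncated run has no lucky query, the two runs coincide and $z^H(\hat x)\ne\theta_H$.

*One query.* Fix a round of epoch $e$, one of its $K_*$ client slots, and one of that slot's $Q$ queries. We bound the probability that this query is made and is lucky in the truncated run.

Through epoch $e$, the truncated run is independent of each $\theta_g$ with $g>e$. Each such key is matched with probability at most $A^{-b}$.

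Before epoch $e$, the run uses neither $\theta_e$ nor any array $Y_e$. During epoch $e$, it uses $\theta_e$ only through the arrays $Y_e$ of the active clients. Given $\theta_e$, these arrays are i.i.d. and independent of all the other underlying randomness. We may therefore draw a client's array when it is first needed in epoch $e$, even if the client is recalled from an earlier epoch.

The fixed query depends only on the arrays from earlier rounds of the epoch and on its own client's array. There are at most $(S_0-1)K_*+1\le k$ of these. By Lemma B.2, the query matches $\theta_e$ with probability at most $A^{-b/4}$. In total, it is lucky with probability at most $HA^{-b/4}$.

*All queries.* There are at most $HS_0D^\kappa$ queries. We have $H\le\sqrt D$ and $S_0\le k\le D^2$. By (6), $A^{-b/4}\le D^{-5\kappa}$. The probability of any lucky query is therefore at most

$$H^2S_0D^\kappa A^{-b/4}\le D^{3-4\kappa}\le1/D<1/2 .$$

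By Lemma B.1, the protocol is not $\epsilon$-accurate. ∎

## Appendix C. Proofs of Theorem 3.5 and the Corollaries

**Theorem 3.5(a).** The lower bound is Theorem 3.4(b). For the upper bound, put

$$r=\min\big\{\max\{1,\lfloor\kappa/4\rfloor\},\ \lfloor1/\epsilon\rfloor\big\}.$$

Then $r\ge\min\{\kappa/8,1/(2\epsilon)\}$, so $\mathcal R(r,K_*)=O(\mathcal R(\kappa,K_*))$. If $Q\ge D^r$, Theorem 3.3 applies directly.

Otherwise $D\le Q<D^r$. Then $r\ge2$, $\kappa\ge4r$ and $K_*=D^\kappa/Q>D^{3r}$. Define a *virtual client* to be a family $(\ell^x)_{x\in\mathcal X}$ of independent real clients, each recruited when first needed. Its loss is $x\mapsto\ell^x(x)$, so virtual clients have the same global loss $L$.

Evaluating a ball of radius at most $r$ on a virtual client takes at most $D^r$ real activations, each with one query. At least $D^4$ virtual clients therefore fit in a round. By Theorem 3.3, FedClimb on virtual clients takes $O(\mathcal R(r,D^4))$ rounds. Since $\epsilon^{-3}\le D^{3/2}$, this is $O(1+1/(r\epsilon))=O(\mathcal R(\kappa,K_*))$.

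**Theorem 3.5(b).** Let $m=\lceil64\log D/\epsilon^2\rceil$ clients evaluate all of $\mathcal X$, and output a draw from $\pi_n$. Since $Z_{n+1}=Z_n$, inequality (3) bounds the expected gap by $\beta/m+\log D/\beta\le\epsilon$. This takes $\lceil m/K_*\rceil$ rounds. Theorem 3.4(a) gives the matching lower bound. ∎

**Corollaries 3.6 and 3.7.** Both follow by substitution in Theorem 3.5(a). ∎

**Corollary 3.8.** A protocol that recruits at most $M$ clients and never recalls them can be run in $M$ rounds with $K_*=1$. Theorem 3.4(b) then gives $M=\Omega(\log D/\epsilon^3)$.

For the matching upper bound, take $\lceil2/\epsilon\rceil$ steps. In each, minimize over $B_1(x_t)$ the average loss of $\lceil2\log D/\epsilon^2\rceil$ new clients. By (1), each step has expected regret at most $\epsilon/2$. The telescoping argument of Appendix A.3 then shows that the starting point of a uniformly chosen step has expected gap at most $\epsilon$.

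The statements with recall follow from Theorem 3.3, with $r=1$ and with $r=\lceil\log^3(1/\epsilon)\rceil\le1/\epsilon$, and from Theorem 3.4(a). ∎
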